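# Exit-time control of Brownian motion is NP-hard under randomised reductions, even with an exponentially accurate basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal importance sampling measure for an exponential functional of a stopped diffusion is determined by a Hamilton–Jacobi–Bellman (HJB) Dirichlet problem. Lie (arXiv:1603.05900) suggested that convex optimisation over a finite basis, combined with Monte Carlo simulation, might solve this problem at a cost that scales well with the dimension $d$. We show that in the worst case no randomised polynomial-time method does so, unless NP = RP. The result holds for Brownian motion in the unit ball, with running cost at least one and efficiently computable data of polynomial $C^3$ norm. For any fixed $p$, it holds even if the span of a given basis of polynomial size contains a function whose HJB residual is uniformly at most $2^{-d^p}$. It rules out estimating the value function to within $d^p$, and also finding a feedback control of polynomial size and Lipschitz constant whose cost is within $d^p$ of the optimum. The obstruction is computational. With so accurate a basis, polynomially many trajectories suffice if one can solve nonconvex quadratically constrained programs in the coefficients.

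## 1. Introduction

Exponential averages of path functionals, such as the Laplace transform of an escape time, are often dominated by rare trajectories. A suitable feedback force makes these trajectories typical. The force that gives an estimator of zero variance is the negative gradient of the value function of a stochastic control problem. Hartmann and Schütte [7] proposed to expand this function in a finite basis and to fit the coefficients by gradient descent. Later methods use cross-entropy minimisation [18], least-squares regression [9], or other losses on path space [15]. Exit problems remain an active subject [4, 8].

The starting point of this article is the analysis of the method of [7] by Lie [13]. That paper asserts that the control functional is strictly convex, and suggests that the HJB boundary value problem may therefore be solvable in a dimension-robust way. The convexity assertion is incorrect (§2.1). The suggestion is a separate matter, because one could change the loss or the algorithm. The control problem does have convex formulations, for example in terms of path laws [1] or subsolutions [3]. We therefore ask whether *any* efficient method finds the value function when the basis is good enough to represent it.

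We prove that the answer is no, unless NP = RP (Theorem 3.8 and Corollary 4.1). In our instances the potential vanishes, the domain is a ball, and optimally controlled trajectories have polynomial expected duration. The basis solves the equation uniformly up to an exponentially small residual. Theorem 4.2 shows that polynomially many trajectories carry enough information to solve every such instance.

The closest results concern reinforcement learning. Kane, Liu, Lovett and Mahajan [11] proved hardness for Markov decision processes with linear optimal value functions, and [12] strengthened this to an exponential bound under the randomised exponential time hypothesis. We take from [11] the idea of embedding a local search for the unique solution of a Boolean formula. Those reductions use freely designed deterministic transitions and noisy rewards. For relative entropy costs the known result points the other way: Foster, Mhammedi and Rohatgi [5] solve finite-horizon, discrete-time problems with linear optimal value functions in polynomial time, given resets and a one-step coverage condition.

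The present setting leaves much less freedom than that of [11, 12]. The dynamics are fixed, reversible and nondegenerate, and the costs are observed without noise. The search must be encoded in the potential of a self-adjoint Schrödinger operator, and the basis must be accurate at every point of the domain and its boundary. To our knowledge, no hardness result was known under these constraints.

## 2. Overview

Let $\Omega$ be the open unit ball of $\mathbb R^d$. For a bounded feedback control $u$, consider

$$dX_t=(u-\nabla V)(X_t)\,dt+dB_t,\qquad X_0=x,$$

up to the first exit time $\tau$ from $\Omega$. We write $\mu^{u,x}$ for the law of the stopped path and $E^{u,x}$ for its expectation. This is the setting of [13] with $\varepsilon=1/2$ and $\sigma=1$.

### 2.1. Importance sampling and stochastic optimal control

Given a running cost $\kappa_r\ge0$ and a terminal cost $\kappa_t$, put

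$$W=\int_0^\tau\kappa_r(X_t)\,dt+\kappa_t(X_\tau),\qquad F(x)=-\log E^{0,x}[e^{-W}],$$

$$\phi^x(u)=E^{u,x}\Big[W+\tfrac12\int_0^\tau|u(X_t)|^2dt\Big].$$

The following facts are classical for $C^3$ data; see [7] and [6, Theorem 6.14]. The function $F$ belongs to $C^2(\overline\Omega)$ and solves

$$\tfrac12\Delta F-\nabla V\cdot\nabla F-\tfrac12|\nabla F|^2+\kappa_r=0\ \text{ in }\Omega,\qquad F=\kappa_t\ \text{ on }\partial\Omega. \tag{2.1}$$

The control $u_*=-\nabla F$ is optimal, $d\mu^{u_*,x}=e^{F(x)-W}d\mu^{0,x}$, and $\phi^x(u)-F(x)=\mathrm{KL}(\mu^{u,x}\|\mu^{u_*,x})$.

The functional $\phi^x$ need not be convex. Take $d=1$, $V=0$, $\kappa_r=3$, $\kappa_t=1$ and a constant control $a$. Then $E^{a,0}[\tau]=\tanh(a)/a$, so $\phi^0(a)=4-a^2/2+O(a^4)$. This contradicts [13, Theorem 3.14] and the later version [14, Theorem 4.10(ii)]. Nonconvexity of the entropy term alone was observed in [14, Example 4.7].

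### 2.2. Bases and residuals

For functions $b_1,\dots,b_n$ and $a\in\mathbb R^n$, let $F_a=\sum_ia_ib_i$ and $u^a=-\nabla F_a$. Let $\mathcal R_a$ be the left-hand side of the differential equation in (2.1), evaluated at $F_a$. Let $\mathcal R^\partial_a=\kappa_t-F_a$ on $\partial\Omega$.

**Assumption 2.1** (size $S$, accuracy $\eta$).

1. $d,n\le S$ and $\kappa_r\ge1$. The functions $V,\kappa_r,\kappa_t,b_i$ are $C^3$ on $\overline\Omega$, and their partial derivatives of orders $0$ to $3$ are bounded by $S$.
2. These functions are given by programs of length at most $S$ that return $j$ bits in time $(Sj)^{O(1)}$.
3. Some unknown $a^*\in[-1,1]^n$ satisfies $|\mathcal R_{a^*}|\le\eta$ on $\overline\Omega$ and $|\mathcal R^\partial_{a^*}|\le\eta$ on $\partial\Omega$.

Condition 3 says that $F_{a^*}$ is the exact value function for costs that differ from the given ones by at most $\eta$.

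**Lemma 2.2.** *Under Assumption 2.1 with $\eta\le1/2$, we have $|F-F_{a^*}|\le6S^2\eta$, $\phi^x(u^{a^*})\le F(x)+11S^2\eta$ and $E^{u_*,x}[\tau]\le5S^2$.*

*Proof.* Itô's formula gives

$$\phi^x(u)=F_a(x)+E^{u,x}\Big[\int_0^\tau\big(\mathcal R_a+\tfrac12|u-u^a|^2\big)dt+\mathcal R_a^\partial(X_\tau)\Big]. \tag{2.2}$$

Under $u^{a^*}$, the process $F_{a^*}(X_t)$ is bounded by $S^2$ and has drift at most $-1/2$. The expected exit time is therefore at most $4S^2$. Hence $F(x)\le\phi^x(u^{a^*})\le F_{a^*}(x)+5S^2\eta\le4S^2$.

Since $\kappa_r\ge1$, it follows that $E^{u_*,x}[\tau]\le F(x)+S\le5S^2$. Now (2.2) with $u=u_*$ gives $F\ge F_{a^*}-6S^2\eta$. ∎

## 3. Reduction from satisfiability

Fix a 3-CNF formula with $N$ variables, $N$ large, and exactly one satisfying assignment $s$. For $V=0$, the substitution $\psi=e^{-F}$ turns (2.1) into $\Delta\psi=2\kappa_r\psi$. We construct a positive function $\psi_s$ with two properties, each valid up to an exponentially small error:

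- $\Delta\psi_s/\psi_s$ is positive and can be computed without knowing $s$;
- $\log\psi_s$ is a sum of terms that each involve boundedly many bits of $s$.

In §3.1 we define a finite game that ends only when $s$ has been found. In §3.2 and §3.3 we represent its moves and states by a solution of a Schrödinger equation. The potential of that equation is not yet positive. In §3.4 and §3.5 we make it positive by adding subharmonic functions that follow the moves of the game. The main result is Theorem 3.8.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute. The parameter $K$ is a sufficiently large fixed power of $N$. Exponents in $N^{O(1)}$ do not depend on that power, so we may assume that every such quantity is at most $K^{1/100}$.

### 3.1. A voting game

A *block* is a set of 12 variables. A *pattern* is an assignment to a block that satisfies all clauses contained in the block. A block has at most $k:=2^{12}$ patterns. Exactly one of them is *true*, meaning that it agrees with $s$. A *triangle* is a set of three patterns, any two of which disagree on a common variable. At most one pattern in a triangle is true.

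Each triangle has a *register*, whose content is a proper subset of the triangle. The members of this subset are called *votes*. Number the seven possible contents $0,\dots,6$, with $0$ for the empty set. For register $j$, let $\Psi_{s,j}(i)=e^K$ if content $i$ contains a true pattern, and let $\Psi_{s,j}(i)=1$ otherwise.

For each variable $l$ we add a *read-out register*, with $\Psi_{s,j}(0)=1$ and $\Psi_{s,j}(i)=e^{Ks_l}$ for $1\le i\le6$. Read-out registers hold no votes and are never changed by the game.

Let $M=N^{O(1)}$ be the number of registers. A *state* is a vector $v\in\{0,\dots,6\}^M$. Write $|v|$ for its number of votes, and put $\Psi_s(v)=\prod_j\Psi_{s,j}(v_j)$.

A pattern is *unbeaten* if it has a vote in every triangle that contains it. A state is *decisive* if every block has an unbeaten pattern. The next lemma is a case of the combinatorial gap phenomenon of Barto and Kozik [2], for lists of size two. We give a direct proof.

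**Lemma 3.1.** *From a decisive state one can compute a satisfying assignment in polynomial time.*

*Proof.* For a set $T$ of at most four variables, list the restrictions to $T$ of the unbeaten patterns whose block contains $T$. The list is nonempty. It has at most two members, since three would give a triangle with three votes.

Suppose first that some variable $i$ takes both values in the list of every $T\ni i$. Each such list then has exactly one member with value $1$ at $i$, and these members are compatible under restriction. They define a global assignment. Taking $T$ to consist of $i$ and the variables of a clause shows that this assignment satisfies the clause.

Otherwise, every variable $i$ has a set $T_i\ni i$ on whose list it takes only one value. Assign that value to $i$. For a clause on variables $i,j,l$, choose a block containing $T_i\cup T_j\cup T_l$. An unbeaten pattern of this block satisfies the clause and agrees with the assignment on $i,j,l$. ∎

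A *question* $\beta$ consists of the following data:

- a block, with patterns $A_1,A_2,\dots$;
- for each $A_o$, the register $j_o$ of a triangle containing $A_o$;
- contents for the registers in $J_\beta=\{j_1,j_2,\dots\}$, such that $A_o$ has no vote in $j_o$.

There are $L=N^{O(1)}$ questions, which we number $1,\dots,L$. A question *applies* to $v$ if $v$ has the specified contents on $J_\beta$. Some question applies to every state $v$ that is not decisive, and we let $\beta(v)$ be the first one.

The *answer* $o$ changes register $j_o$. If this register holds at most one vote, we add $A_o$ and put $\nu_o=1$. If it holds two votes, we replace both by $A_o$ and put $\nu_o=2$. Denote the resulting contents on $J_\beta$ by $v^{\beta o}$, and the resulting state by $v^o$.

**Lemma 3.2.** *If $\beta$ applies to $v$, then for all answers $o,o'$,*

$$e^{-K}\sum_o\Psi_s(v^o)=(1+O(e^{-K}))\Psi_s(v),\qquad \Psi_s(v^{o'})\le e^{\nu_oK}\Psi_s(v^o),\qquad |v^o|=|v|+3-2\nu_o.$$

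*Proof.* If $A_o$ is true, then the other patterns of its triangle are false, so $\Psi_s(v^o)=e^K\Psi_s(v)$. If $A_o$ is false, then $\Psi_s(v^o)/\Psi_s(v)$ lies between $e^{-(\nu_o-1)K}$ and $1$. Exactly one $A_o$ is true. The last identity follows by counting votes. ∎

### 3.2. Green's functions for the questions

We work in dimension $d=M+1+k$, with coordinates $z=(\xi,t,y)\in\mathbb R^M\times\mathbb R\times\mathbb R^k$. Set

$$\rho=K^{1/4},\qquad \ell=K^{9/8},\qquad Y=\sqrt{11kK},\qquad \ell_0=(L+70)\ell,$$

$$r_j=\ell_0+10(j+1)\ell\quad(0\le j\le M),\qquad D=d\,r_M.$$

Functions are considered on the cube $|z|_\infty\le2D$. The domain will be the ball $|z|<D$, which we rescale at the end.

A function is *tame* if its partial derivatives of orders $0$ to $5$ are $K^{O(1)}$. A quantity is *negligible* if it is uniformly $O(e^{-c\sqrt K})$. We write $f\simeq g$ if $f/g-1$ is negligible. Fix a nondecreasing $C^6$ spline $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

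For $K\le R^2\le3K$ and a coordinate vector $e_o\in\mathbb R^k$, define

$$g(t,y)=\int_0^\infty\lambda^{-1/2}e^{-k\lambda-t^2/(2\lambda)}\,\mathcal M_\lambda(y)\,d\lambda,$$

$$\mathcal M_\lambda(y)=(1-e^{-2\lambda})^{-k/2}\exp\Big(R^2-\frac{|e^{-\lambda}y-Re_o|^2}{1-e^{-2\lambda}}\Big).$$

The *pole* of $g$ is the point $(0,Re_o)$. Its *tube* is the set

$$\{|t|<3\rho,\quad R-3\rho<y_o<2Y,\quad |y_i|<3\rho\text{ for }i\ne o\}.$$

**Lemma 3.3.** *Away from the pole, $(\frac12\Delta+y\cdot\nabla_y)(e^{-|y|^2}g)=0$. At distance at least $1/2$ from the pole, the following hold.*

- *(a) $g\le C(R+|y|)^ke^{R^2-|t|}$.*
- *(b) $g\le e^{CK^{3/4}}$ if $|y_o|\le3\rho$.*
- *(c) $g\ge e^{R^2-CK^{3/4}}$ on the tube.*
- *(d) $g\simeq\sqrt{\pi/k}\,e^{-\sqrt{2k}|t|}$ if $|y|_\infty\le3\rho$ and $|t|\ge K^{4/5}$.*

*Proof.* Up to a constant factor, $g$ is the Green's function of a Brownian motion in $t$ and an Ornstein–Uhlenbeck process in $y$, killed at rate $k$. Thus $(\frac12\Delta-y\cdot\nabla_y-k)g=0$, and conjugation by $e^{|y|^2}$ gives the stated equation. For the estimates we use

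$$\int_0^\infty\lambda^{-1/2}e^{-k\lambda-t^2/(2\lambda)}d\lambda=\sqrt{\pi/k}\,e^{-\sqrt{2k}|t|}. \tag{3.1}$$

(a) For $\lambda\ge1/(4(R+|y|))$, we have $\mathcal M_\lambda\le C(R+|y|)^ke^{R^2}$, and (3.1) applies. For smaller $\lambda$, we have $t^2+|e^{-\lambda}y-Re_o|^2\ge1/16$. The integrand is then at most $\lambda^{-(k+1)/2}\exp(R^2-t^2-1/(64\lambda))$.

(b) Here $|e^{-\lambda}y-Re_o|\ge R-3\rho$, so $\mathcal M_\lambda\le e^{6\rho R}$ for all $\lambda$.

(c) Integrate only over those $\lambda$ for which $\lambda-\log^+(y_o/R)\in[\rho/R,2\rho/R]$. There $\rho/R\le\lambda\le C$ and $|e^{-\lambda}y-Re_o|\le C\rho$. The integrand is therefore at least $e^{R^2-C\rho R}$.

(d) If $e^{-\lambda}\le R^{-2}$, then $|\mathcal M_\lambda-1|\le CR^2e^{-\lambda}$. Together with the bound in the proof of (b), this gives $|\mathcal M_\lambda-1|\le e^{C\rho R-\lambda}$ for all $\lambda$. Apply (3.1) with $k$ and with $k+1$. The relative error is at most $e^{C\rho R-c|t|}$. ∎

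Call the unit ball around the pole the *cap*. On it we replace $\log g$ by $R^2+\theta(2\varsigma-1)(\log g-R^2)$, where $\varsigma$ is the distance to the pole. Bounds (a) and (c) then hold on the cap as well.

The Harnack and interior Schauder estimates [6], in the fixed dimension $k+1$ and on balls of radius $c/(R+|y|)$, show that $\log g$ is tame. Together with (a) and (c), they also show that its first and second derivatives on the cap are $O(K^{3/4})$ and $O(K)$, respectively.

For each question $\beta$ and answer $o$, take $R_o^2=(\nu_o+\frac14)K$ and put

$$G_{\beta o}(z)=e^{9kK-|y|^2}g(t-\beta\ell,y).$$

Its pole, cap and tube are the translates in $t$ of those of $g$. By (a),

$$G_{\beta o}\le\exp\big((9k+4)K-|y|^2-|t-\beta\ell|\big). \tag{3.2}$$

Define $q=(\frac12\Delta+y\cdot\nabla_y)G_{\beta o}/G_{\beta o}$ on the cap of $G_{\beta o}$, and $q=0$ outside all caps. Then $|q|\le CK^{3/2}$.

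### 3.3. A solution with a potential of variable sign

We store the content of register $j$ in the coordinate $\xi_j$, with walls at $10\ell,\dots,60\ell$. To interpolate across a wall, let $h(x)=\frac12(1+\tanh Kx)$ for $|x|\le\ell$. Join this function, using $\theta(|x|/\ell-1)$, to the constants $0$ and $1$ on $|x|\ge2\ell$.

Let $\sigma$ be the odd function with $\sigma'(x)=(1-\theta(|x|/\ell-3))^2$, and put $w(x)=\log\cosh(K\sigma(x))$. Then $w$ is constant on $|x|\ge4\ell$, and

$$h''+2w'h'=0\ \text{ on }|x|\le\ell,\qquad w''+w'^2=K^2\ \text{ on }|x|\le3\ell,\qquad w''\ge-CK^{-1/8}. \tag{3.3}$$

The boundary values must not reveal $s$. We therefore erase the registers one at a time as the point moves outwards. Put

$$\alpha_i=\int_0^{(|z_i|-\ell_0)/\rho}\theta,\qquad \Sigma=\sum_{i=1}^de^{\alpha_i},\qquad r=\ell_0+\rho\log\Sigma,\qquad U_\infty=\tfrac12\Big(\log\Sigma-\sum_i\alpha_i\Big).$$

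Then $r=\max(\ell_0,|z|_\infty)+O(\rho\log d)$ and $|\nabla r|\le1$. Since $\log\Sigma$ is convex, $\Delta U_\infty\ge-Cd\rho^{-2}$. Where $r\ge\ell_0+\ell$, we have $|\nabla r|\ge1/d$, and the quantity

$$\Delta r+2\nabla U_\infty\cdot\nabla r=\rho\,\Sigma^{-1}\sum_ie^{\alpha_i}\partial_i^2\alpha_i \tag{3.4}$$

is negligible, because $\partial_i^2\alpha_i$ vanishes for $\alpha_i>1$.

Put $\omega_j=1-h(r-r_j)$ for $0\le j\le M$, and define

$$U=\sum_{j=1}^M\sum_{i=1}^6w(\xi_j-10i\ell)+\tfrac12\sum_{i=1}^k\sigma(y_i)^2+U_\infty+\sum_{j=0}^Mw(r-r_j),$$

$$P_j=1+\omega_j\sum_{i=1}^6\big(\Psi_{s,j}(i)-\Psi_{s,j}(i-1)\big)h(\xi_j-10i\ell),$$

$$c_{\beta o}=1-\omega_0+\omega_0e^{-K}\prod_{j\in J_\beta}\frac{\Psi_{s,j}(v_j^{\beta o})}{P_j},$$

$$\Pi_s=\Big(\prod_{j=1}^MP_j\Big)\Big(1+\sum_{\beta,o}c_{\beta o}G_{\beta o}\Big),\qquad \chi_s=e^U\Pi_s.$$

We have $1\le P_j\le e^K$, $e^{-(k+1)K}\le c_{\beta o}\le e^{kK}$ and $|\log\chi_s|\le K^3$. Lemma 3.2 gives $c_{\beta o'}\le e^{\nu_oK}c_{\beta o}$. Combining these bounds with (3.2) and Lemma 3.3(b),(c) yields three facts.

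- **(D1)** The term $c_{\beta o}G_{\beta o}$ is negligible if $|y|>Y$ or $|t-\beta\ell|>Y^2$.
- **(D2)** On the tube of $G_{\beta o}$, we have $\sum_{o'}c_{\beta o'}G_{\beta o'}\simeq c_{\beta o}G_{\beta o}$.
- **(D3)** On the cube of radius $3\rho$ around the pole of $G_{\beta o}$, we have $c_{\beta o}G_{\beta o}\ge e^K$.

Say that a wall is *active* at $z$ if $|\xi_j-10i\ell|\le3\ell$ for some $i,j$, or if $|r-r_j|\le3\ell$ for some $j$. Let $Z$ be the set of points at which no wall is active, and at which either $|y_1|>3\ell$ or $(t,y)$ lies in a cap. Put

$$Q_0=\Delta U+|\nabla U|^2+2q.$$

This function does not depend on $s$.

**Lemma 3.4.** *The function $\log\chi_s$ is tame, $\Delta\chi_s/\chi_s-Q_0$ is negligible, and $Q_0\ge1/2$ outside $Z$.*

*Proof.* Call a quantity *tiny* if it is $O(e^{-\ell/3})$. Since $dK=o(\ell)$, a tiny error remains negligible after multiplication by $e^{O(dK)}$.

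Near a given point, at most one $\omega_j$ is nonconstant, and so is at most one $h(\xi_j-10i\ell)$ for each $j$. Thus $\Pi_s$ is locally a linear combination of products, with nonnegative coefficients of total size $e^{O(dK)}$. Each product has at most one factor $\omega_j$ or $1-\omega_j$, at most one factor $h$ or $1-h$ in each $\xi_j$, and at most one factor $G_{\beta o}$. For $1\le i\le5$ we have $|h^{(i)}|\le CK^i\min(h,1-h)$, up to a tiny error. Since $\Pi_s\ge1$ and $\log G_{\beta o}$ is tame, $\log\chi_s$ is tame.

Let $\mathcal L=\frac12\Delta+\nabla U\cdot\nabla$. The derivatives $\partial_ir$ and $\partial_iU_\infty$ vanish unless $|z_i|>\ell_0$. Where $|z_i|>\ell_0$, the first two sums in $U$ and the functions $h(\xi_j-10i'\ell)$ do not depend on $z_i$, and every $\partial_iG_{\beta o}$ is tiny. Hence the factors in each product have orthogonal gradients, up to tiny errors.

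To the same accuracy, $\mathcal L$ acts on these factors as follows.

- It annihilates the factors in $\xi_j$, by (3.3).
- It annihilates $G_{\beta o}$ off its cap, by Lemma 3.3 and (3.2), and it multiplies $G_{\beta o}$ by $q$ on its cap.
- It maps $\omega_j$ to $-\frac12h'(r-r_j)$ times (3.4), which is negligible relative to $\min(\omega_j,1-\omega_j)$.

On the cap of $G_{\beta o}$, the products that contain $G_{\beta o}$ make up all but a negligible fraction of $\Pi_s$, by (D1)–(D3). Therefore $\mathcal L\Pi_s/\Pi_s-q$ is negligible everywhere. This proves the second assertion, since $\Delta\chi_s/\chi_s=\Delta U+|\nabla U|^2+2\mathcal L\Pi_s/\Pi_s$.

The same support properties and (3.4) show that, up to a negligible error, $\Delta U+|\nabla U|^2$ is the sum of $O(d)$ terms of the forms

$$(w''+w'^2)(\xi_j-10i\ell),\qquad |\nabla r|^2(w''+w'^2)(r-r_j),$$

$$(\sigma'^2+\sigma\sigma''+\sigma^2\sigma'^2)(y_i),\qquad \Delta U_\infty+|\nabla U_\infty|^2.$$

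Each term is at least $-CK^{-1/8}$. For the third form this follows from $|\sigma''|\le C\sqrt{\sigma'}/\ell$, which gives the lower bound $-C\ell^{-2/3}$.

An active wall contributes at least $K^2/d^2$, which is much larger than $2|q|$. If $|y_1|\le3\ell$, the term in $y_1$ contributes at least $1$. These two observations prove the last assertion. ∎

### 3.4. Boxes and funnels

We next describe open boxes on which $\chi_s$ depends on $s$ only through a constant factor. The *inner part* of a box consists of its points at distance at least $\rho$ from its boundary. Two boxes are *adjacent* if their intersection contains an open cube of side $4\rho$.

Let $I_0,\dots,I_6$ be the successive components of the set of real numbers at distance more than $2\ell$ from the six walls. For a state $v$, put

$$X_v=\{z:\xi_j\in I_{v_j}\text{ for all }j\},\qquad \xi^v_j=(10v_j+5)\ell.$$

Let $i(v)$ be the least index with $v_{i(v)}\ne0$, or $M+1$ if there is none. With $r_{M+1}:=2D$, define the layers

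$$\Omega_0=\{|z|_\infty<r_0-\tfrac52\ell\},\qquad \Omega_i=\{r_{i-1}+\tfrac52\ell<|z|_\infty<r_i-\tfrac52\ell\}\quad(1\le i\le M+1).$$

On $\Omega_i$ we have $\omega_j=0$ for $j<i$ and $\omega_j=1$ for $j\ge i$. For $i\ge1$, the layer $\Omega_i$ is the union of $2d$ boxes, its *faces*, in each of which one coordinate $\pm z_l$ exceeds $r_{i-1}+\frac52\ell$.

The family $\mathcal B_v$ consists of the nonempty boxes in the following list. Each comes with a function $\Lambda_B$.

1. **Background boxes**, with $\Lambda_B=e^U$. Intersect $X_v\cap\Omega_0$ with one of two kinds of set. The first kind is a component of $\{\min_\beta|t-\beta\ell|>Y^2\}$. The second is a box in $y$, contained in $\{|y|>Y\}$, whose endpoints are infinite or of the form $iY/(100k)$ with $i$ an integer and $|i|\le200k$.

2. **Pole boxes and outlets**, for each $(\beta,o)$ such that $v$ equals $v^{\beta o}$ on $J_\beta$. The pole box is the part of $\Omega_0$ where $\xi_j\in I_{v_j}$ for $j\notin J_\beta$ and $(t,y)$ lies in the cube of radius $3\rho$ around the pole. It has $\Lambda_B=e^{U-K}G_{\beta o}$. The outlet is the part of $X_v\cap\Omega_0$ where $(t,y)$ lies in the tube. It has $\Lambda_B=e^U(1+e^{-K}G_{\beta o})$.

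3. **Face boxes**, with $\Lambda_B=e^U(1+\sum_{\beta,o}G_{\beta o})$. For $1\le i\le i(v)$, take the part of a face of $\Omega_i$ where $\xi_j\in I_{v_j}$ for $j\ge i$.

4. **The corridor.** This is the part of $X_v$ where $\ell_0<t<r_{i(v)}-\frac52\ell$ and all other coordinates lie in $(-\ell_0,\ell_0)$. It has $\Lambda_B=e^U$. If $v$ is decisive, extend the corridor to $t<2D$ and take $\Lambda_B=\chi_{s'}/\Psi_{s'}(v)$ instead, where $s'$ is computed from $v$ by Lemma 3.1.

5. **The inlet**, if $v$ is not decisive. With $\beta=\beta(v)$, this is the part of $X_v\cap\Omega_0$ where $K^{4/5}<t-\beta\ell<\ell/2$ and $|y|_\infty<3\rho$. It has $\Lambda_B=e^U(1+G_{\beta1})$.

**Lemma 3.5.** *For $B\in\mathcal B_v$, the function $\log\Lambda_B$ is tame and $\chi_s\simeq\Psi_s(v)\Lambda_B$ on $B$. Each $\mathcal B_v$ has $N^{O(1)}$ members and is connected under adjacency. The inner parts of all the boxes cover $Z\cap\{|z|\le D\}$. The pairs $(v,B)$ for which $B\in\mathcal B_v$ contains a given point number $N^{O(1)}$, and can be listed in polynomial time.*

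*Proof.* Tameness follows as in Lemma 3.4. The relation $\chi_s\simeq\Psi_s(v)\Lambda_B$ follows from (D1) for background boxes, and from (D1)–(D3) for pole boxes and outlets. It is an identity on face boxes. On an ordinary corridor it holds because only empty registers are erased. On an extended corridor it holds because $s'=s$, by uniqueness. On the inlet, Lemma 3.3(d) gives $G_{\beta o}\simeq G_{\beta1}$ for all $o$, and Lemma 3.2 gives $\sum_oc_{\beta o}\simeq1$.

The bound on the size of $\mathcal B_v$ is clear from the list. Every background box of the first kind is adjacent to every one of the second kind. A pole box is adjacent to its outlet, and the outlet is adjacent to the background box $y_o>Y$. The inlet and the corridor are adjacent to background boxes of the first kind. Within a layer, face boxes belonging to different coordinates are adjacent, and the one belonging to $+t$ is adjacent to the corridor. This proves connectedness.

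At a point of $Z$, every $\xi_j$ lies in some $I_i$, and the point lies in some layer, both with a margin of at least $\ell/4$. In an outer layer the point is covered by a face box, for the state whose erased registers are empty. In $\Omega_0$ it is covered by a background box $\pm y_1>Y$ or by a pole box.

Finally, the state $v$ is determined by the intervals that contain the $\xi_j$, together with the layer or the pair $(\beta,o)$. This gives the last assertion. ∎

For a box $B=\prod_i(z_i^-,z_i^+)$ and a *target* $z^0\in B$ at distance at least $2\rho$ from its boundary, define the *funnel*

$$f_B(z)=\prod_i\exp\Big(-20d\sqrt{1+(z_i-z_i^0)^2/\rho^2}-\frac{\rho}{z_i-z_i^-}-\frac{\rho}{z_i^+-z_i}\Big)$$

on $B$, and $f_B=0$ elsewhere. This is a barrier of Hopf type. Its *target cube* is $\{|z-z^0|_\infty\le\rho\}$. Put $\Gamma=K^{9/10}$.

**Lemma 3.6.** *Let $B$ have sides at most $4D$. Then $f_B\le1$, $f_B\ge e^{-\Gamma}$ on the inner part, and $f_B\ge e^{-Cd^2}$ on the target cube. Moreover, $\Delta f_B\ge-f_B$ everywhere, and $\Delta f_B\ge\rho^{-2}f_B$ outside the target cube.*

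*Proof.* The bounds on $f_B$ follow from its definition and $D/\rho=N^{O(1)}K^{7/8}$.

Measure lengths in units of $\rho$, and let $f$ be one factor. By symmetry assume $z_i\ge z_i^0$, and put $\lambda=1/(z_i^+-z_i)$. Then $(\log f)''\ge-20d-2\lambda^3-1/4$.

If $z_i-z_i^0\le1$, then $\lambda\le1$ and $f''/f\ge-20d-3$. Otherwise $-(\log f)'\ge10d+\lambda^2$, so $f''/f\ge100d^2-20d-3$. Summing over the coordinates proves both inequalities, since $23d^2\le\rho^2$. ∎

Root the graph $\mathcal B_v$ at the inlet, or at the corridor if $v$ is decisive. Choose a spanning tree by breadth-first search, and let $\delta(B)$ be the depth of $B$. The target of a non-root box is the centre of its intersection with its parent. The target of the inlet is $(\xi^v,\beta\ell+K^{4/5}+3\rho,0)$. The target of an extended corridor is $(\xi^v,3D/2,0)$, so its target cube lies outside the ball.

### 3.5. A positive potential and the hardness theorem

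Assign to each state the height

$$H(v)=K^4-\tfrac14K|v|.$$

By Lemma 3.2 and the choice of $R_o$, every answer satisfies

$$H(v)-K+\tfrac12R_o^2=H(v^o)-\tfrac18K. \tag{3.5}$$

The margin $K/8$ allows the construction to follow cycles of the game. It is the reason for using triangles rather than pairs of conflicting patterns.

For $B\in\mathcal B_v$, put $H_B=H(v)-2\Gamma(1+\delta(B))$ and $m_B=e^{H_B}f_B/\Lambda_B$. Since $\delta(B)\le N^{O(1)}$, we have

$$e^{H_B}f_B\ge e^{H(v)-K/16}\quad\text{on the inner part of }B. \tag{3.6}$$

Now let $v$ be a state that is not decisive, and let $\beta=\beta(v)$. Let $f_v(\xi)$ be the funnel in $\mathbb R^M$ for the cube of radius $3\rho$ around $\xi^v$, with target $\xi^v$. Put

$$\zeta_v=\theta(12-10|y|/Y)\,\theta(3-|t-\beta\ell|/Y^2),\qquad m_v=f_v\,\zeta_v\,e^{H(v)-9kK+|y|^2/2-U}.$$

We define

$$\psi_s=\chi_s+\sum_v\sum_{B\in\mathcal B_v}e^{H_B}\Psi_s(v)f_B+\sum_vm_v\chi_s,\qquad m=1+\sum_{v,B}m_B+\sum_vm_v,$$

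$$Q=\frac1m\Big(Q_0+\sum_{v,B}m_B\frac{\Delta f_B}{f_B}+\sum_vm_v\Big(\frac{\Delta f_v}{f_v}+k+|y|^2\Big)\Big).$$

Only $N^{O(1)}$ terms are nonzero at any point. The definitions of $m$ and $Q$ do not use $s$, and Lemma 3.5 gives $\psi_s\simeq m\chi_s$.

**Lemma 3.7.** *The functions $\log\psi_s$ and $\log m$ are tame, and the derivatives of $Q$ of orders $0$ to $3$ are $K^{O(1)}$. On $|z|\le D$, the difference $\Delta\psi_s/\psi_s-Q$ is negligible and $Q\ge\rho^{-2}/2$.*

*Proof.* We first show that each summand of $\psi_s$ is negligible relative to $\psi_s$ on an exceptional set.

*(i) The term $\chi_s$ on $Z\cap\{|z|\le D\}$.* This follows from $\chi_s\le e^{K^3}$, Lemma 3.5 and (3.6).

*(ii) A non-root funnel term on its target cube.* This cube lies in the inner part of the parent box. The term of the parent is therefore larger by a factor of at least $e^\Gamma$.

*(iii) An inlet term on its target cube.* There $\zeta_v=1$. Lemmas 3.2, 3.3(d) and 3.6 give

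$$m_v\chi_s\ge e^{H(v)-CK^{4/5}}\Psi_s(v), \tag{3.7}$$

whereas the inlet term is at most $e^{H(v)-2\Gamma}\Psi_s(v)$.

*(iv) The term $m_v\chi_s$ on the cap of an answer $o$.* By (D1)–(D3), Lemma 3.3(a) and (3.5), this term is at most

$$e^{H(v)-K+R_o^2/2+O(\sqrt K)}\Psi_s(v^o)=e^{H(v^o)-K/8+O(\sqrt K)}\Psi_s(v^o).$$

The point lies in the inner part of a pole box of $v^o$, so (3.6) applies.

*(v) The term $m_v\chi_s$ where $0<\zeta_v<1$.* Here $|y|\le1.2Y$, and either $|y|\ge1.1Y$ or $2Y^2\le|t-\beta\ell|\le3Y^2$. By (D1), the term is at most

$$2e^{H(v)-9kK+0.72Y^2}\Psi_s(v)\le e^{H(v)-K}\Psi_s(v).$$

The point lies in the inner part of a background box of $v$, so (3.6) applies again.

The bounds in (iv) and (v) used only $f_v,\zeta_v\le1$. Since $f_v$ and $\zeta_v$ are tame, the derivatives of $m_v\chi_s$ are also negligible relative to $\psi_s$ on these sets.

For tameness, let $T$ be the sum of the reciprocal terms in the exponent of a funnel. Differentiating the corresponding summand a bounded number of times multiplies it by at most $(K+T)^{O(1)}$. Its ratio to $m$, or to $\psi_s$, is at most $\min(1,e^{2K^4-T})$. The product of these two bounds is $K^{O(1)}$. Together with the preceding paragraph, this proves the derivative bounds.

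On the support of $m_v$, the function $U-|y|^2/2$ is constant and $\chi_s$ does not depend on $\xi$. Outside the sets in (iv) and (v), Lemma 3.4 therefore shows that

$$\frac{\Delta(m_v\chi_s)}{m_v\chi_s}-\Big(\frac{\Delta f_v}{f_v}+k+|y|^2\Big)$$

is negligible. Summing the Laplacians of all the terms, and using Lemmas 3.4 and 3.5, shows that $\Delta\psi_s/\psi_s-Q$ is negligible.

Finally, $Q$ is a weighted average. By Lemmas 3.4 and 3.6, each averaged quantity is at least $\rho^{-2}$, except in cases (i)–(iii). In those cases it is at least $-K^{O(1)}$ and has negligible weight. ∎

**Theorem 3.8.** *For every integer $p\ge1$ there is a constant $C_p$ with the following property. Consider problems on the unit ball of $\mathbb R^d$ with $V=0$ that satisfy Assumption 2.1 with $S=d^{C_p}$ and $\eta=2^{-d^p}$. Suppose that a randomised algorithm, given such a problem and a point $x\in\Omega$, runs in time polynomial in $d$ and returns $F(x)$ to within $d^p$ with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

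*Proof.* Take $K\ge d^{4p}$. Put $b_0=-U-\log m$, and consider

$$\widetilde F=b_0-\sum_j\log P_j-\sum_\beta\log\Big(1+\sum_oc_{\beta o}G_{\beta o}\Big).$$

Each summand other than $b_0$ depends on at most $36k$ bits of $s$. Form a basis from $b_0$ and from one function for each summand and each assignment of its bits. This gives $N^{O(1)}$ functions, all tame by the argument of Lemma 3.4. In this basis $\widetilde F=F_{a^*}$ for some $a^*\in\{0,1\}^n$.

By (D1), at most one question contributes non-negligibly at any point. Thus $\widetilde F+\log\psi_s$ is negligible. It is also tame, so taking difference quotients shows that its first and second derivatives are negligible on the ball.

Set $\kappa_r=Q/2$ and $\kappa_t=b_0-\log(1+\sum_{\beta,o}G_{\beta o})$. By Lemma 3.7, the residual

$$\mathcal R_{a^*}=\tfrac12\big(Q-e^{\widetilde F}\Delta e^{-\widetilde F}\big)$$

is negligible. On the sphere $|z|=D$ all $\omega_j$ vanish, so $\mathcal R^\partial_{a^*}$ is negligible too.

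Now rescale by $z=Dx$. This multiplies $\kappa_r$ and $\mathcal R_{a^*}$ by $D^2$, so $\kappa_r\ge D^2\rho^{-2}/4\ge1$. The residuals are $O(e^{-c\sqrt K})$, which is at most $2^{-d^p}$ for large $N$.

The data can be evaluated in polynomial time from the formula alone. At a given point, one lists the relevant boxes by Lemma 3.5 and builds their spanning trees. It remains to evaluate elementary functions and the integral $g$, with its derivatives. For $j$ bits of precision, this integral can be truncated to $[J^{-1},J]$ with $J=(Kj)^{O(1)}$. The integrand is holomorphic and bounded by $\exp(J^{O(1)})$ in a neighbourhood of this interval of width $J^{-O(1)}$. Taylor expansion on polynomially many subintervals therefore suffices. Since $d\ge N$, Assumption 2.1 holds with $S=d^{C_p}$.

Let $v$ be a state in which only the read-out register of variable $l$ is nonzero. At $x=(\xi^v,0,0)/D$, Lemma 2.2 and (D1) give

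$$F(x)=b_0(x)-Ks_l+o(1).$$

An estimate of $F(x)$ to within $d^p$ thus determines $s_l$. Taking medians of repeated runs for each $l$ recovers $s$ in randomised polynomial time.

By the theorem of Valiant and Vazirani [16], NP = RP if one can find, in randomised polynomial time, the satisfying assignment of every 3-CNF formula that has exactly one. ∎

Adding the same constant to $b_0$ and $\kappa_t$ does not affect the proof. The instances may therefore be taken to satisfy $\kappa_t\ge1$, which is the condition under which convexity is asserted in [13].

## 4. Consequences for finite-dimensional approximation

The residual $\mathcal R_a$ is concave in $a$. Maximising $F_a(x)$ subject to $\mathcal R_a\ge-\eta$ and $\mathcal R_a^\partial\ge-\eta$ is therefore a convex program, analogous to that of [3]. By (2.2) and Lemma 2.2, its value is within $6S^2\eta$ of $F(x)$. Theorem 3.8 shows that, unless NP = RP, no efficient sampling scheme can always find enough of its infinitely many constraints. We now consider the computation of controls, and then the information carried by trajectories.

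### 4.1. Near-optimal controls

**Corollary 4.1.** *Theorem 3.8 also holds if the algorithm must instead return a control $u$ with $\phi^x(u)\le F(x)+d^p$. Here $u$ is required to be computable in polynomial time, with supremum norm and Lipschitz constant polynomial in $d$. In particular, this covers the controls $u^a$ with polynomially bounded coefficients.*

*Proof.* Use the same instances. We may assume that the empty state is not decisive, since otherwise Lemma 3.1 already yields $s$. Let $x$ be the rescaled target of its inlet. By (3.7) and Lemma 2.2, $F(x)\le-K^4+CK^{4/5}$.

On the boundary, outside the extended corridors, only $\chi_s$ and the funnel terms of the empty state contribute to $\psi_s$. Hence $\kappa_t\ge-K^4+\Gamma$ there. Any boundary point with a smaller terminal cost lies in an extended corridor, and so reveals a decisive state.

Let $A$ be the event $\kappa_t(X_\tau)\ge-K^4+\Gamma/2$. The formula for the density of the optimal law gives $\mu^{u_*,x}(A)\le e^{-\Gamma/3}$. The entropy inequality then gives

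$$\mu^{u,x}(A)\le3(d^p+\log2)/\Gamma\le1/4.$$

Also $E^{u,x}[\tau]\le\phi^x(u)+S$ is polynomial. With probability at least $1/2$, the controlled path therefore exits before a fixed polynomial time, and $A$ does not occur.

Extend $u$ by projection onto the ball and run the Euler scheme. By Girsanov's theorem and Pinsker's inequality, an inverse-polynomial step size and evaluation error put its continuous interpolation within total variation $1/8$ of the controlled path on this time interval. With high probability, its oscillation between grid times is also inverse-polynomially small.

Since $\kappa_t$ is Lipschitz, with constant probability the radial projection of some grid point onto the sphere has $\kappa_t<-K^4+\Gamma$. Lemma 3.1 then yields $s$. ∎

### 4.2. Polynomially many trajectories suffice

The following result uses optimistic elimination, as in [10, 17]. It allows an arbitrary potential $V$.

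**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/4$ and $x\in\Omega$, and let Assumption 2.1 hold with $\eta\le(\epsilon/S)^C$. Then, with probability at least $1-\epsilon$, one can find $a$ such that*

$$|F_a(x)-F(x)|\le4\epsilon,\qquad \|\mu^{u^a,x}-\mu^{u_*,x}\|_{\mathrm{TV}}\le4\epsilon.$$

*The procedure observes $O(n^2\epsilon^{-1}\log^2(S/\epsilon))$ continuous trajectories, each of duration at most $4S^2/\epsilon$. It solves $O(n^2\log(S/\epsilon))$ quadratically constrained programs in $n$ variables, which are nonconvex in general.*

*Proof.* Put $T=4S^2/\epsilon$, $\delta=\epsilon/(T+1)$, $J=\lceil C'n^2\log(S/\epsilon)\rceil$ and $\eta_1=\delta/\sqrt J$, where $C'$ is a large constant. Choose $C$ so that $\eta\le\eta_1$ and $6S^2\eta\le\epsilon$.

Keep a list of interior and boundary test points, initially empty. Each round has three steps.

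1. Minimise $F_a(x)$ over $[-1,1]^n$, subject to all listed residuals having modulus at most $\eta_1$. The vector $a^*$ is feasible, so $F_a(x)\le F(x)+\epsilon$.
2. Simulate $\lceil\epsilon^{-1}\log(J/\epsilon)\rceil$ trajectories under $u^a$, up to time $\tau\wedge T$.
3. If a trajectory meets a residual of modulus greater than $\delta$, add that point to the list. Otherwise return $a$.

We claim that fewer than $J$ points are added. Each residual has the form $\langle \gamma,\hat a\rangle$, where $\hat a\in\mathbb R^{n'}$ lists the $n'=O(n^2)$ monomials in $a$ of degree at most two, and $|\gamma|\le S^{O(1)}$. Let $a_j$ be the minimiser in round $j$, and let $\gamma_j$ represent the residual added in that round. Put

$$A_j=\frac{\eta_1^2}{n'}I+\sum_{i<j}\gamma_i\gamma_i^\top.$$

For $j\le J$ we have $\hat a_j^\top A_j\hat a_j\le j\eta_1^2\le\delta^2$, whereas $|\langle \gamma_j,\hat a_j\rangle|>\delta$. By the Cauchy–Schwarz inequality, $\gamma_j^\top A_j^{-1}\gamma_j>1$, so each addition at least doubles $\det A_j$. After $J$ additions, bounding the determinant by the trace would give

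$$2^J\le\big(1+J^2S^{O(1)}/\delta^2\big)^{n'}.$$

This is false for large $C'$, which proves the claim.

By a union bound, with probability at least $1-\epsilon$ the returned control has probability at most $\epsilon$ of meeting a large residual by time $\tau\wedge T$. Until the path exits or meets such a residual, $F_a(X_t)$ has drift at most $-1/2$. This stopping time therefore has mean at most $4S^2$. Hence, on an event of probability at least $1-2\epsilon$, the path exits by time $T$ and all its residuals are at most $\delta$ in modulus.

On that event, Itô's formula and Girsanov's theorem give

$$e^{-W}\frac{d\mu^{0,x}}{d\mu^{u^a,x}}=\exp\Big(-F_a(x)-\int_0^\tau\mathcal R_a\,dt-\mathcal R_a^\partial(X_\tau)\Big)\ge e^{-F_a(x)-\epsilon}.$$

Taking expectations yields $F(x)\le F_a(x)+4\epsilon$. On the same event $d\mu^{u_*,x}/d\mu^{u^a,x}\ge e^{-2\epsilon}$, so the total variation distance is at most $1-e^{-2\epsilon}(1-2\epsilon)\le4\epsilon$. ∎

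## 5. Conclusion

We showed that an accurate basis of polynomial size does not make the exit-time control problem tractable, unless NP = RP. This holds for Brownian motion in a ball with a positive running cost. It applies to every randomised polynomial-time algorithm, whatever loss function or sampling scheme it uses. On the same instances, polynomially many trajectories determine the value at a given point and a path law close to the optimal one.

The result concerns the worst case, and the polynomials in the reduction have large degree. The residual of our basis is exponentially small but not zero. We do not know whether hardness persists when the value function lies exactly in the span.
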